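\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}[section]

\newcommand{\mc}{\mathcal}
\newcommand{\tree}{\mathbb{T}}
\newcommand{\leaves}{\mathscr{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}

\title{A short proof of the convergence rate\\ of maximum likelihood supertrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum likelihood supertree estimates a species tree from $k$ gene trees, each of which may omit some of the species.
Ho and Dinh proved that its error, in topology and branch lengths together, is at most of order $(\log k/k^{\gamma-1/2})^{1/m}$.
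Here $\gamma>1/2$ describes how often each quartet of species is sampled, and $m$ is the growth exponent of the Kullback--Leibler divergence.
We give a short, self-contained proof of their theorem.
It applies Markov's inequality to the square root of the likelihood ratio, and needs neither a uniform concentration bound nor a preliminary proof of consistency.
Under the same assumptions it gives the faster rate $(\log k/k^{\gamma})^{1/m}$, and it works for every $\gamma>0$.
As an application, we show that one may take $m=2$ in the exponential error model.
\end{abstract}

\section{Introduction}

Genomic data sets rarely contain every gene for every species.
The trees estimated from individual genes therefore have different leaf sets, and they often disagree where they overlap.
A supertree method assembles them into one estimate of the species tree, and one would like to know how quickly this estimate improves as gene trees are added.

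\citet{steel2008} treated the problem by maximum likelihood (ML).
For a class of error models, they showed that the ML supertree recovers the true topology with probability tending to one, provided that each quartet of species occurs in a positive fraction of the gene trees.
\citet{ho2021} included branch lengths by working in the tree space of \citet{billera2001}, and obtained a polynomial rate of convergence.
Theirs is the only proof of this rate that we know of.
It bounds the expected log-likelihood ratio separately near and far from the species tree, using a quartet inequality from \citet{dinh2018}.
It then controls the fluctuations of the log-likelihood uniformly over tree space by Hoeffding's inequality and a covering argument.
Finally, it applies these estimates twice, first for consistency and then for the rate.

In this paper we show that the fluctuations need not be estimated.
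The square root of the likelihood ratio is a product of independent factors, one for each gene tree, and each factor has mean at most one.
For a wrong tree, the gene trees containing a suitable quartet make the mean of the product exponentially small, and the other gene trees cannot increase it.
Markov's inequality and a union bound then give consistency and the rate at once.
The proof has two short lemmas and quotes no result from the literature.

The tools themselves are classical.
Square roots of likelihood ratios are a standard way to analyze likelihood estimators \citep{ibragimov1981,wong1995}, and our union bound is of the kind used by \citet{barron1991}; see \citet{brinda2018} for a modern account.
The comparison of Kullback--Leibler divergence with Hellinger distance for bounded likelihood ratios is also well known \citep{birge1998}.
Lemma~\ref{lem:quartet} is a version of the inequality of \citet{dinh2018}, and we prove it by writing a branch length as a minimum over quartets, an idea due to \citet{buneman1971}.
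Our contribution is to combine these tools into a direct proof with a stronger conclusion.

\section{Mathematical framework}

We use the setting of \citet{ho2021}.
Let $\leaves^*$ be a set of $n\ge4$ species, and put $N=2n-3$.
Trees are unrooted, with labeled leaves and non-negative branch lengths.
Removing a branch divides the leaves into two parts, called the \emph{split} of that branch.
We write $\tree|_{\leaves}$ for the subtree of $\tree$ spanned by $\leaves$, where branches meeting at a vertex of degree two are merged and their lengths added.

The Billera--Holmes--Vogtmann (BHV) space on a leaf set $\leaves$ has one orthant $\mathbb{R}_{\ge0}^{2|\leaves|-3}$ for each bifurcating topology, with the branch lengths as coordinates.
Two points are identified if they give the same length to every split, an absent split having length zero.
The BHV distance $d$ between two trees is the length of a shortest path made of straight segments, each lying in one orthant.
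Within an orthant it is the Euclidean distance.

The parameter space $\mc T$ consists of the trees on $\leaves^*$ with all branch lengths at most $g_0$.
It is the union of $(2n-5)!!$ cubes $[0,g_0]^N$, and so it is compact.
The species tree $\tree^*\in\mc T$ is resolved, that is, bifurcating with positive branch lengths.

For each $\tree\in\mc T$ and $\leaves\subset\leaves^*$, the model specifies a probability density $\mc P^{\leaves}_{\tree}$ on the trees with leaf set $\leaves$, relative to a measure that does not depend on $\tree$.
Leaf sets $\leaves_1,\leaves_2,\ldots\subset\leaves^*$ are fixed, and we observe independent gene trees $\tree_i\sim\mc P^{\leaves_i}_{\tree^*}$.
The symbols $\Prob$ and $\E$ refer to their joint law.
The ML supertree $\hat\tree_k$ is any maximizer over $\mc T$ of
\[
\ell_k(\tree)=\sum_{i=1}^k\log\mc P^{\leaves_i}_{\tree}(\tree_i).
\]

The following assumptions are those of \citet{ho2021}, except that they require $\gamma>1/2$ in the first.
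A \emph{quartet} is a subset of $\leaves^*$ with four elements.

\begin{Assumption}[Weak covering property]\label{as:cover}
There are $c_1,\gamma,K>0$ such that, for all $k\ge K$, every quartet is contained in at least $c_1k^\gamma$ of the sets $\leaves_1,\ldots,\leaves_k$.
\end{Assumption}

\begin{Assumption}[Model identifiability]\label{as:iden}
For all $\leaves\subset\leaves^*$ and $\tree\in\mc T$ with $\tree|_{\leaves}\ne\tree^*|_{\leaves}$, we have $\KL(\mc P^{\leaves}_{\tree^*},\mc P^{\leaves}_{\tree})>0$.
\end{Assumption}

\begin{Assumption}[Regularity]\label{as:regular}
\leavevmode
\begin{itemize}
\item[(a)] The densities are positive, and each function $\tree\mapsto\log\mc P^{\leaves}_{\tree}(y)$ is locally Lipschitz on $\mc T$, uniformly in the gene tree $y$.
\item[(b)] There are $c_2,c_3>0$ and $m\ge2$ such that, for all $\leaves\subset\leaves^*$ and all $\tree\in\mc T$ with $d(\tree,\tree^*)\le c_2$,
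\[
\KL(\mc P^{\leaves}_{\tree^*},\mc P^{\leaves}_{\tree})\ge c_3\,d(\tree|_{\leaves},\tree^*|_{\leaves})^m.
\]
\end{itemize}
\end{Assumption}

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{as:cover}, \ref{as:iden} and \ref{as:regular} hold.
Then there are $C\ge1$ and $c>0$ such that, for all $k\ge K$ and $r>0$,
\begin{equation}\label{eq:tail}
\Prob\bigl[d(\hat\tree_k,\tree^*)\ge r\bigr]\le Ck^{N}\exp(-ck^\gamma r^m).
\end{equation}
In particular, for each $\delta\in(0,1)$ there is $C_\delta>0$ such that, for each $k\ge\max(K,3)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
d(\hat\tree_k,\tree^*)\le C_\delta\left(\frac{\log k}{k^\gamma}\right)^{1/m}.
\end{equation}
\end{thm}

Theorem~1 of \citet{ho2021} is the bound \eqref{eq:rate} with the smaller denominator $k^{\gamma-1/2}$, for $\gamma>1/2$ and large $k$.
It therefore follows, with the same exponent $m$.
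The proof also gives their consistency result, in almost sure form.

\begin{cor}\label{cor:consistent}
If Assumptions~\ref{as:cover}, \ref{as:iden} and \ref{as:regular}(a) hold, then $\hat\tree_k\to\tree^*$ almost surely.
\end{cor}

\begin{Remark}
The proof uses Assumptions~\ref{as:iden} and \ref{as:regular} only for the leaf sets $\leaves_i$ that occur in the sample.
Also, replacing $d$ by a distance within constant factors of it, such as the branch-score distance \citep{amenta2007}, changes only the constants in the assumptions and conclusions.
\end{Remark}

\section{Convergence of maximum likelihood supertree}

We first record what Assumption~\ref{as:regular}(a) provides.
There are finitely many leaf sets and cubes, and each cube is compact and convex.
Hence there is one constant $\lambda$ such that all the functions $\tree\mapsto\log\mc P^{\leaves}_{\tree}(y)$ are $\lambda$-Lipschitz on every cube.
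Each of them thus varies by at most $M=\lambda g_0\sqrt N$ on a cube.
The cubes share their origin, so
\begin{equation}\label{eq:bounded}
\bigl|\log\mc P^{\leaves}_{\tree}(y)-\log\mc P^{\leaves}_{\tree^*}(y)\bigr|\le2M
\qquad\text{for all }\tree,\ \leaves,\ y.
\end{equation}
Define the expected risk of the $i$th gene tree by
\[
D_i(\tree)=\KL(\mc P^{\leaves_i}_{\tree^*},\mc P^{\leaves_i}_{\tree})
=\E\bigl[\log\mc P^{\leaves_i}_{\tree^*}(\tree_i)-\log\mc P^{\leaves_i}_{\tree}(\tree_i)\bigr]\ge0.
\]
It is also $\lambda$-Lipschitz on every cube, and hence continuous on $\mc T$.

We show that a tree far from $\tree^*$ has a large total risk, and then that such a tree is unlikely to maximize the likelihood.

\subsection{Lower bound of the expected risk}

\begin{Lemma}\label{lem:quartet}
For each $\tree\in\mc T$ there is a quartet $Q$ such that
\[
d(\tree,\tree^*)\le2N\,d(\tree|_{\leaves},\tree^*|_{\leaves})
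\qquad\text{whenever }Q\subset\leaves\subset\leaves^*.
\]
\end{Lemma}

\begin{proof}
For disjoint non-empty sets of leaves $A$ and $B$, let $s_{\tree}(A,B)$ be the distance along $\tree$ between the subtrees that they span.
This is the total length of the branches that separate $A$ from $B$.
In particular, if $A\cup B=\leaves^*$, it is the length of the split $A|B$.
The subtree spanned by a set is the union of the paths between its members, so
\[
s_{\tree}(A,B)=\min_{a,a'\in A,\ b,b'\in B}s_{\tree}(\{a,a'\},\{b,b'\}),
\]
where $a=a'$ and $b=b'$ are allowed.

Let $\varepsilon$ be the maximum of $|s_{\tree}(A,B)-s_{\tree^*}(A,B)|$ over $|A|,|B|\le2$, attained at $(A_0,B_0)$.
By the formula above, the two lengths of any split in $\tree$ and $\tree^*$ differ by at most $\varepsilon$.
The tree that gives each split the smaller of these two lengths shares an orthant with each of $\tree$ and $\tree^*$, and is within $\sqrt N\varepsilon$ of each.
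Thus $d(\tree,\tree^*)\le2\sqrt N\varepsilon$.

Take a quartet $Q\supset A_0\cup B_0$ and any $\leaves\supset Q$.
Restricting a tree to $\leaves$ does not change $s(A_0,B_0)$.
On each orthant of the BHV space on $\leaves$, this quantity is a sum of at most $N$ distinct coordinates.
It is therefore $\sqrt N$-Lipschitz along every segment of a path, and $\varepsilon\le\sqrt N\,d(\tree|_{\leaves},\tree^*|_{\leaves})$.
\end{proof}

\begin{Lemma}\label{lem:risk}
There is $c_4>0$ such that, for all $\tree\in\mc T$ and $k\ge K$,
\[
\sum_{i=1}^kD_i(\tree)\ge c_4k^\gamma d(\tree,\tree^*)^m.
\]
\end{Lemma}

\begin{proof}
By Assumption~\ref{as:cover},
\begin{equation}\label{eq:F}
\sum_{i=1}^kD_i(\tree)\ge c_1k^\gamma F(\tree),
\qquad\text{where}\quad
F(\tree)=\max_{\text{quartets }Q}\ \min_{i\ge1:\,Q\subset\leaves_i}D_i(\tree).
\end{equation}
Only finitely many of the functions $D_i$ are distinct, so $F$ is continuous.
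By Lemma~\ref{lem:quartet} and Assumption~\ref{as:iden}, $F(\tree)>0$ for $\tree\ne\tree^*$.
Hence $F(\tree)/d(\tree,\tree^*)^m$ is bounded away from zero on the compact set where $d(\tree,\tree^*)\ge c_2$.
Where $0<d(\tree,\tree^*)\le c_2$, this ratio is at least $c_3(2N)^{-m}$, by Lemma~\ref{lem:quartet} and Assumption~\ref{as:regular}(b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For a fixed $\tree\in\mc T$, consider the independent random variables
\[
U_i=U_i(\tree)=\sqrt{\mc P^{\leaves_i}_{\tree}(\tree_i)\big/\mc P^{\leaves_i}_{\tree^*}(\tree_i)}.
\]
Since $\E[U_i^2]=1$, we have $\E[(1-U_i)^2]=2(1-\E U_i)$.
Moreover, $1/U_i\le e^M$ by \eqref{eq:bounded}.
The inequality $-\log u\le1/u-1=(1-u)+(1-u)^2/u$ therefore gives
\[
D_i(\tree)=-2\,\E\log U_i\le(2+4e^M)(1-\E U_i).
\]
With $\eta=1/(2+4e^M)$, we obtain
\begin{equation}\label{eq:affinity}
\E\,U_i(\tree)\le1-\eta D_i(\tree)\le e^{-\eta D_i(\tree)}.
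\end{equation}

Now cut each cube of $\mc T$ into $k^N$ cells of side $g_0/k$.
On a cell, each of the $k$ terms of $\ell_k$ varies by at most $M/k$, so $\ell_k$ varies by at most $M$.
From each cell that contains a tree at distance at least $r$ from $\tree^*$, choose one such tree.
The chosen trees form a non-random set $\mc S$ with $|\mc S|\le(2n-5)!!\,k^N$.

If $d(\hat\tree_k,\tree^*)\ge r$, then some $\tree\in\mc S$ shares a cell with $\hat\tree_k$, and $\ell_k(\tree)\ge\ell_k(\hat\tree_k)-M\ge\ell_k(\tree^*)-M$.
This says that $\prod_{i\le k}U_i(\tree)\ge e^{-M/2}$.
By Markov's inequality and independence, followed by \eqref{eq:affinity} and Lemma~\ref{lem:risk},
\begin{equation}\label{eq:union}
\Prob\bigl[d(\hat\tree_k,\tree^*)\ge r\bigr]
\le e^{M/2}\sum_{\tree\in\mc S}\prod_{i=1}^k\E\,U_i(\tree)
\le e^{M/2}(2n-5)!!\,k^N\exp(-\eta c_4k^\gamma r^m).
\end{equation}
This is \eqref{eq:tail}.
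The right side of \eqref{eq:tail} equals $\delta$ when $r^m=\bigl(N\log k+\log(C/\delta)\bigr)/(ck^\gamma)$.
Since $\log k\ge1$ for $k\ge3$, we get \eqref{eq:rate} with $C_\delta^m=\bigl(N+\log(C/\delta)\bigr)/c$.
\qed

\begin{proof}[Proof of Corollary~\ref{cor:consistent}]
Fix $r>0$.
Without Assumption~\ref{as:regular}(b), the function $F$ is still continuous and positive away from $\tree^*$.
So it is at least some $f_r>0$ on the compact set where $d(\tree,\tree^*)\ge r$.
Using \eqref{eq:F} in place of Lemma~\ref{lem:risk}, we obtain \eqref{eq:union} with $c_1f_r$ in place of $c_4r^m$.
This bound is summable in $k$, and the Borel--Cantelli lemma applies.
\end{proof}

\section{Application: convergence under the exponential model}

The exponential model of \citet{steel2008}, in the form with branch lengths studied by \citet{ho2021}, has densities
\[
\mc P^{\leaves}_{\tree}(y)=\alpha_{\tree,\leaves}\exp\bigl(-\beta_{\leaves}\,\rho(y,\tree|_{\leaves})\bigr).
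\]
Here $\beta_{\leaves}>0$, the factor $\alpha_{\tree,\leaves}$ is a normalizing constant, and $\rho$ is a metric that is Euclidean on each closed orthant, for example $d$ itself.
The triangle inequality gives $\rho\le d$.
We take $|\leaves|\ge2$ and use Lebesgue measure on the whole BHV space on $\leaves$.
The exponential is integrable because $\rho(y,v)\ge\|y\|-\|v\|$, where $\|\cdot\|$ is the Euclidean norm of the branch lengths.

For this model, \citet[Theorem~2]{ho2021} obtain the exponent $m=4\sup_i|\leaves_i|-4$ and ask for a sharper bound.
A reflection argument gives $m=2$.

\begin{thm}\label{thm:exp}
The exponential model satisfies Assumptions~\ref{as:iden} and \ref{as:regular} with $m=2$.
Hence, under Assumption~\ref{as:cover}, for each $\delta\in(0,1)$ there is $C_\delta>0$ such that, for each $k\ge\max(K,3)$, with probability at least $1-\delta$,
\[
d(\hat\tree_k,\tree^*)\le C_\delta\sqrt{\frac{\log k}{k^\gamma}}.
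\]
\end{thm}

\begin{proof}
There are finitely many leaf sets, so we may fix $\leaves$.
Write $\beta=\beta_{\leaves}$, $u=\tree^*|_{\leaves}$ and $v=\tree|_{\leaves}$.

\smallskip
\textbf{Identifiability.}
The density $\mc P^{\leaves}_{\tree}$ is continuous and has its unique maximum at $v$.
If $v\ne u$, it differs from $\mc P^{\leaves}_{\tree^*}$ on a non-empty open set.
Such a set has positive measure, so the divergence is positive.

\smallskip
\textbf{Regularity.}
Moving $v$ a distance $t$ changes $\beta\rho(y,v)$ by at most $\beta t$ for every $y$, and hence changes $\log\alpha_{\tree,\leaves}$ by at most $\beta t$.
Restriction to $\leaves$ maps each orthant linearly into an orthant, so it is Lipschitz.
This proves (a), and with it \eqref{eq:bounded}.

For (b), note that $u$ is resolved, so its orthant contains a Euclidean ball of some radius $2\sigma>0$ about $u$.
Choose $c_2$ so that $d(\tree,\tree^*)\le c_2$ places $v$ in this orthant with $\|v-u\|\le\sigma$.
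Assume $v\ne u$, and let $W$ be the ball of radius $\sigma$ about $z=(u+v)/2$.
On $W$, the log-likelihood ratio $X=\log(\mc P^{\leaves}_{\tree}/\mc P^{\leaves}_{\tree^*})$ equals a constant plus $\beta h$, where
\[
h(y)=\|y-u\|-\|y-v\|=\frac{2\langle y-z,\,v-u\rangle}{\|y-u\|+\|y-v\|}.
\]
Reflection through $z$ changes the sign of $h$, so $\int_Wh=0$.
The denominator is at most $4\sigma$ on $W$.
Hence
\[
\int_WX^2\ge\beta^2\int_Wh^2\ge\frac{\beta^2}{4\sigma^2}\int_W\langle y-z,\,v-u\rangle^2\,dy=c_5\|v-u\|^2,
\]
where, by rotational symmetry, $c_5>0$ depends only on $\beta$, $\sigma$ and $|\leaves|$.
Finally, $e^x-1-x\ge e^{-2M}x^2/2$ for $|x|\le2M$, and $\mc P^{\leaves}_{\tree^*}\ge\alpha_{\tree^*,\leaves}\,e^{-2\beta\sigma}$ on $W$.
Therefore
\[
\KL(\mc P^{\leaves}_{\tree^*},\mc P^{\leaves}_{\tree})
=\int(e^X-1-X)\,\mc P^{\leaves}_{\tree^*}
\ge\tfrac12\,\alpha_{\tree^*,\leaves}\,e^{-2M-2\beta\sigma}c_5\,d(u,v)^2.
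\]
This is (b) with $m=2$, and Theorem~\ref{thm:main} gives the rate.
\end{proof}

\section{Discussion and Conclusion}

The consistency and the convergence rate of the ML supertree both follow from the single estimate \eqref{eq:union}.
Like the proof of \citet{ho2021}, ours uses quartets, compactness and a finite cover of tree space.
The saving comes from never comparing the log-likelihood with its expectation.
In their proof, that comparison costs an error of order $\sqrt k\log k$, to which all $k$ gene trees contribute, and it must be overcome by a signal of order $k^\gamma$.
This is the source of both the condition $\gamma>1/2$ and the exponent $\gamma-1/2$.
In \eqref{eq:union}, a gene tree that misses the relevant quartet contributes a factor of at most one and costs nothing.

Two questions remain.
The logarithm in \eqref{eq:rate} comes from counting cells, and we have not determined whether it can be removed under these assumptions alone.
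Also, the constant $c_4$ comes from compactness, so a bound with explicit dependence on the number of species would need a quantitative form of identifiability.

\end{document}
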